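# An Exponential Depth Hierarchy for ReLU Neural Network Gaussian Processes on Inputs of Unequal Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinitely wide fully-connected network with independent Gaussian parameters defines a Gaussian process, the NNGP. When all inputs have the same norm, depth is known to add little to this model. Deep and shallow ReLU kernels have the same eigenvalue decay, and one hidden layer with a suitable nonlinearity reproduces the kernel of any deep network.

Here we show that depth can save exponentially many samples once input norms vary by ten percent. The task is to regress alternating labels on $m$ equally spaced concentric spheres in dimension $d\ge2$, under squared loss. At every depth $L\le m$, the posterior mean of the best-tuned ReLU NNGP needs
$$\exp\Theta\big(\min\{m/L,\ d\log(1+m/d)\}\big)$$
samples, up to factors polynomial in $m$. The same holds for the ReLU neural tangent kernel. For $m=d$, depth of order $d/\log d$ is therefore necessary and sufficient for these kernels to learn from polynomially many samples. On that task, we also prove that an NNGP with one hidden layer needs $e^{\Omega(d)}$ samples, whatever its nonlinearity.

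## 1 Introduction

Neal (1996) identified infinitely wide networks with one hidden layer as Gaussian processes (GPs). Lee et al. (2018) and Matthews et al. (2018) extended this to any depth. In the resulting model, depth is a hyperparameter of a covariance function, and training is replaced by a linear solve.

It is natural to ask how much this hyperparameter can be worth. In the experiments of Lee et al. it is often worth little: on the full MNIST training set, validation selects a single hidden layer. Later theory points the same way. However, their numerical pipeline first rescales every input to a common norm, and the main theorems on the unimportance of depth also assume equal norms.

Without that rescaling, a deep ReLU network has a further ability. Its first $L$ layers can shrink the angle between any two inputs to order $1/L$ while preserving their relative lengths. A bias then turns differences of length into differences of angle, so the last layer sees the norm with little interference from the direction. We show that this reduces the logarithm of the sample complexity by a factor of order $L$ on a simple task, and that no choice of weight, bias and noise variances does better.

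### 1.1 Related Work

The ReLU kernel recursion is due to Cho & Saul (2009), and its description by Hermite series to Daniely et al. (2016). The neural tangent kernel (NTK) of Jacot et al. (2018) plays the same role for gradient descent that the NNGP plays for Bayesian inference. On the sphere, Bietti & Bach (2021) and Chen & Xu (2021) show that the function spaces of ReLU kernels do not depend on depth, apart from parity constraints. Simon et al. (2022) realize every dot-product kernel with one hidden layer. Our theorems show that neither the shallow ReLU kernel nor a designed shallow NNGP can stand in for a deep one off the sphere.

Closest to our lower bounds is the polynomial barrier of Ghorbani et al. (2021) and Donhauser et al. (2021). We borrow the outline of the latter: expand the kernel in the overlap, bound the Gram matrix below using high entrywise powers, and conclude that the predictor is nearly a polynomial. Their result covers NTKs of fixed depth, asymptotically, with polynomially many samples. We need the sharp dependence on depth, exponential sample sizes, and uniformity in the hyperparameters.

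Buchanan et al. (2021) treat depth as a resource in the kernel regime and give sufficient depths for classifying curves on the sphere. Tian (2025) separates depths by the number of random features in a different kernel model. Ganguli & Constantinescu (2026) separate the NTK from minimax estimators on compositional targets. We know of no earlier exponential separation between the sample complexities of fully-connected ReLU kernels of different depths.

The idea of an oscillating radial target comes from Eldan & Shamir (2016). Their separation and the hierarchy of Safran (2026) concern approximation by finite networks. Parkinson et al. (2024) separate sample complexities for norm-bounded networks whose features adapt to the data. The $1/L$ contraction of angles is well known (Hayou et al., 2019). It is usually regarded as a cost of depth, as in the recovery bounds of Matzberger & Prochno (2026).

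### 1.2 Summary of Contributions

We determine the sample complexity of the ReLU NNGP and NTK on concentric spheres, jointly in depth, dimension and number of spheres (Theorem 1). The bounds match up to constants in the exponent and factors polynomial in $m$. The lower bound allows variances that differ between layers and depend on the data, and it allows zero observation noise. The upper bound uses one explicit setting with the same variances in every layer.

The lower bound follows from a deterministic statement (Theorem 3). Suppose the targets are bounded, the norms lie within a factor of two of each other, and the training and test directions are well separated. Then along the test ray, the predictor is close to a polynomial of degree $O(L\log(2nL))$, where $n$ is the sample size.

Lee et al. suggest designing the nonlinearity as a way to improve the NNGP. Theorem 2 shows that with one hidden layer, no design avoids the exponential cost.

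## 2 Depth limits how finely a wide network resolves the input norm

We fix notation and state the main results, then treat one hidden layer (Section 2.4) before turning to deep networks (Section 2.5).

### 2.1 Notation

Write an input as $x=\sqrt d\,r\omega$, or simply $(r,\omega)$, where $\omega$ is a unit vector in $\mathbb R^d$ and $d\ge2$. For two inputs, put $t=\omega\cdot\omega'$. The letters $c,C$ denote positive absolute constants that may change from line to line. PSD means positive semidefinite, and $\succeq$ is the corresponding order.

A network with $L$ hidden layers has a nonlinearity $\phi$ and variances $\sigma_{w,l}^2>0$, $\sigma_{b,l}^2\ge0$ for $0\le l\le L$. Its NNGP kernel $K^L$ and NTK $\Theta^L$ are defined by $K^0=\Theta^0=\sigma_{b,0}^2+\sigma_{w,0}^2rr't$ and
$$K^{l}=\sigma_{b,l}^2+\sigma_{w,l}^2\,\mathbb E[\phi(z(x))\phi(z(x'))],\qquad \Theta^l=K^l+\sigma_{w,l}^2\,\mathbb E[\phi'(z(x))\phi'(z(x'))]\,\Theta^{l-1},$$
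where $z\sim\mathcal{GP}(0,K^{l-1})$.

Let $G$ be either kernel, and let $\mathbf G$ be its Gram matrix on training inputs $x_1,\dots,x_n$ with targets $\mathbf y$. The predictor is
$$\hat f(x)=\sum_i a_iG(x,x_i),\qquad \mathbf a=(\mathbf G+\sigma_\epsilon^2I)^{-1}\mathbf y,\qquad\sigma_\epsilon^2\ge0. \tag{1}$$
We use the pseudoinverse if the matrix is singular. For $G=K^L$, this is the NNGP posterior mean.

### 2.2 The Concentric Spheres Task

Let $\bar r_j=1+j/(10m)$ for $j=1,\dots,m$. An example is generated by drawing $j$ and $\omega$ uniformly and independently. Its input is $(\bar r_j,\omega)$ and its target is $(-1)^j$. The risk of a predictor is
$$\mathcal R(f)=\frac1m\sum_{j=1}^m\mathbb E_\omega\big(f(\bar r_j,\omega)-(-1)^j\big)^2,$$
so predicting zero has risk $1$. We write $\mathbb E\mathcal R(\hat f)$ for the average over $n$ independent training examples.

**Theorem 1.** *Let $d\ge2$ and $1\le L\le m$, and set*
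$$\Lambda=\min\{m/L,\ d\log(1+m/d)\}.$$
*The following hold for both the ReLU NNGP kernel and the ReLU NTK.*

*(a) Let the depth be at most $L$. The depth and all weight, bias and noise variances may depend on the training data. If $\mathbb E\mathcal R(\hat f)\le0.9$, then $n\ge e^{c\Lambda}/(10m)$.*

*(b) Take depth $L$, with $\sigma_w^2=1$ and $\sigma_b^2=2^{-L}$ in every layer, and $\sigma_\epsilon^2=4(L+1)2^{-L}$. Then $\mathbb E\mathcal R(\hat f)\le Cm^8e^{C\Lambda}/n$.*

**Theorem 2.** *Consider an NNGP with one hidden layer and any measurable $\phi$ for which the kernel is finite on the $m$ spheres. The nonlinearity and all variances may depend on the training data. If $\mathbb E\mathcal R(\hat f)\le0.9$, then $n\ge e^{c\min\{m,d\}}/10$.*

When $m=d$, the exponent $\Lambda$ is of order $d/L$. Table 1 lists some consequences.

**Table 1:** Samples needed for expected risk $0.1$ when $m=d$, with the best hyperparameters.

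| Model | Hidden layers | Samples |
|---|---|---|
| NNGP, any nonlinearity | $1$ | $e^{\Omega(d)}$ |
| ReLU NNGP or NTK | any constant | $e^{\Theta(d)}$ |
| ReLU NNGP or NTK | $d^{\gamma}$, for fixed $0<\gamma<1$ | $e^{\Theta(d^{1-\gamma})}$ |
| ReLU NNGP or NTK | $o(d/\log d)$ | superpolynomial |
| ReLU NNGP or NTK | $d/\log d$ | polynomial |

### 2.3 Review of Tools for the Lower Bounds

Call a list of directions *$\alpha$-separated*, for $0<\alpha<\pi/2$, if every pair satisfies $|\omega\cdot\omega'|\le\cos\alpha$. A polynomial of low degree cannot follow alternating labels, which gives the following lemma (Appendix B).

**Lemma 1.** *Let $n^2\sin^{d-1}\alpha\le0.01$ and $1\le D\le m/200$. Suppose that whenever $\omega_1,\dots,\omega_n,\omega$ are $\alpha$-separated, $\hat f(\cdot,\omega)$ is within $0.01$ of a polynomial of degree at most $D$ on $[1,1.1]$. Then $\mathbb E\mathcal R(\hat f)>0.9$.*

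The polynomials will come from Bernstein's theorem. Let $F$ be real on an interval of length at most $1$, and holomorphic with $|F|\le M$ within distance $\tau\le1$ of it. Then for every integer $D\ge 0$, some polynomial $P$ of degree at most $D$ satisfies
$$|F-P|\le 2M\tau^{-1}e^{-\tau D} \tag{2}$$
on the interval. This is Theorem 8.2 of Trefethen (2013), applied to the ellipse with parameter $e^\tau$.

Call a kernel a *positive series* if it equals $\sum_{k\ge0}A_k(r,r')t^k$, where each $A_k$ is a PSD kernel and $\sum_kA_k(r,r)<\infty$. By the Schur product theorem, this class is closed under sums, products and multiplication by $g(r)g(r')$. It is also closed under substitution into a power series with nonnegative coefficients that converges at the diagonal values. Define the tail
$$T_J(r)=\sum_{k\ge J}A_k(r,r).$$

**Lemma 2.** *If $G$ is a positive series, the training directions are $\alpha$-separated, and $\cos^J\alpha\le1/(2n)$, then $\mathbf G\succeq\frac12\operatorname{diag}(T_J(r_i))$.*

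*Proof.* Discard the terms with $k<J$, which are PSD. The remaining matrix has diagonal entries $T_J(r_i)$. By Cauchy–Schwarz, its off-diagonal entries have modulus at most $\sqrt{T_J(r_i)T_J(r_{i'})}/(2n)$. Their contribution to the quadratic form at $\mathbf v$ therefore has modulus at most $\frac12\sum_iv_i^2T_J(r_i)$. ∎

### 2.4 Single-layer Networks with Any Nonlinearity

*Proof of Theorem 2.* Let $b\sim\mathcal N(0,\sigma_{b,0}^2)$ and $g\sim\mathcal N(0,1)$ be independent, and put $\Phi(b,s)=\sigma_{w,1}\phi(b+\sigma_{w,0}s)$. With $h_k$ the orthonormal Hermite polynomials, define
$$v_k(r)=\mathbb E_g[\Phi(b,rg)h_k(g)],$$
a square-integrable function of $b$. Norms and inner products below are taken in that $L^2$ space. The kernel is finite at radius $1.1$, hence at all radii in $[1,1.1]$, and it is the positive series
$$K^1=\sigma_{b,1}^2+\sum_k\langle v_k(r),v_k(r')\rangle t^k .$$

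Take $\cos\alpha=1/8$ and suppose $\omega_1,\dots,\omega_n,\omega$ are $\alpha$-separated. Choose $J\ge1$ with $2n\le8^J\le16n$.

The tail $T_J(r)$ is the average over $b$ of the squared distance, in $L^2(\mathcal N(0,r^2))$, from $\Phi(b,\cdot)$ to the polynomials of degree less than $J$. For $r\ge1$, the density of $\mathcal N(0,r^2)$ is at least $1/r$ times that of $\mathcal N(0,1)$. Hence $T_J(r)\ge T/2$ on $[1,1.1]$, where $T=T_J(1)$. If $T=0$, then $\hat f(\cdot,\omega)$ is already a polynomial of degree less than $J$. Assume therefore that $T>0$.

**The training side.** Put $N^2=\mathbf a^\top\mathbf G\mathbf a$. Lemma 2 gives
$$N^2\le\mathbf y^\top\mathbf G^{-1}\mathbf y\le4n/T,\qquad\sum_ia_i^2T_J(r_i)\le2N^2 .$$
Along the ray,
$$\hat f(r,\omega)=\text{const}+\sum_k\langle v_k(r),\eta_k\rangle,\qquad\eta_k=\sum_ia_iv_k(r_i)(\omega_i\cdot\omega)^k .$$
The vector $\eta_k$ is the contraction of $\sum_ia_iv_k(r_i)\otimes\omega_i^{\otimes k}$ with the unit tensor $\omega^{\otimes k}$. The squared norm of that sum is one of the nonnegative terms of $N^2$, so $\|\eta_k\|\le N$. For $k\ge J$, we also have
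$$\|\eta_k\|\le8^{-k}\sum_i|a_i|\sqrt{T_J(r_i)}\le8^{-k}\sqrt{2n}\,N.$$
Thus $\|\eta_k\|\le16nN\,8^{-k}$ for every $k$.

**The test side.** Write $\Phi=\Pi+\Psi$, where $\Pi(b,s)=\sum_{k<J}v_k(1)h_k(s)$ and $\mathbb E\Psi(b,g)^2=T$. The contribution of $\Pi$ to $\sum_k\langle v_k(r),\eta_k\rangle$ is a polynomial in $r$ of degree less than $J$. The contribution of $\Psi$ to $v_k(r)$ is the value at $z=r$ of
$$\tilde v_k(z)=\frac1{z\sqrt{2\pi}}\int\Psi(b,s)\,h_k(s/z)\,e^{-s^2/(2z^2)}\,ds .$$
For complex $z$ within $0.02$ of $[1,1.1]$, we have $|z|\ge0.98$ and $\operatorname{Re}z^{-2}\ge3/4$. Cauchy–Schwarz against $\mathcal N(0,1)$ shows that the integral is holomorphic there, with
$$\|\tilde v_k(z)\|^2\le CT\int|h_k(s/z)|^2e^{-s^2/4}ds\le CT\,\mathbb E|h_k(\sqrt2g/z)|^2 .$$
Recall that $\sqrt{k!}\,h_k(\zeta)=\mathbb E(\zeta+ig')^k$ for a standard Gaussian $g'$. The inequalities of Jensen and Minkowski bound the last expectation by
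$$(\sqrt2/|z|+1)^{2k}\,(2k-1)!!/k!\le16^k.$$
So $\sum_k\langle\tilde v_k(z),\eta_k\rangle$ is holomorphic in this neighborhood and bounded by $CnN\sqrt T\le Cn^{3/2}$.

By (2), $\hat f(\cdot,\omega)$ is within $0.01$ of a polynomial of degree at most $C\log(2n)$. If $\mathbb E\mathcal R(\hat f)\le0.9$, Lemma 1 then forces either $n^2(63/64)^{(d-1)/2}>0.01$ or $C\log(2n)>m/200$. Each implies the theorem. ∎

### 2.5 Deep ReLU Networks

The corresponding statement for deep networks does not refer to the spheres task.

**Theorem 3.** *Let $r_i\in[1,2]$ and $|y_i|\le1$, and let $\omega_1,\dots,\omega_n,\omega$ be $\alpha$-separated with $\alpha\le1$. Let $G$ be a ReLU NNGP kernel or NTK of depth $L$, with any weight, bias and noise variances. For $0<\varepsilon\le1/2$, the function $\hat f(\cdot,\omega)$ is within $\varepsilon$, on $[1,2]$, of a polynomial of degree at most*
$$C\Big(L+\frac1\alpha\Big)\log\frac{nL}{\alpha\varepsilon}.$$

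We first remove the weight variances. Set
$$s_l=\sigma_{w,0}^2\prod_{i=1}^l\frac{\sigma_{w,i}^2}2,\qquad K_l=\frac{K^l}{s_l},\qquad\Theta_l=\frac{\Theta^l}{s_l},\qquad\beta_l=\frac{\sigma_{b,l}^2}{s_l},\qquad B_l=\sum_{i\le l}\beta_i .$$
Dividing both $G$ and $\sigma_\epsilon^2$ by $s_L$ leaves $\hat f$ unchanged, so from now on $G$ is $K_L$ or $\Theta_L$. Put
$$q_l=r^2+B_l,\qquad q_l'=r'^2+B_l,\qquad p_l=\sqrt{q_lq_l'},\qquad\rho_l=K_l/p_l.$$
The recursion of Cho & Saul becomes
$$K_0=\Theta_0=\beta_0+rr't,\qquad K_{l+1}=\beta_{l+1}+p_l\kappa(\rho_l),\qquad\Theta_{l+1}=K_{l+1}+\kappa'(\rho_l)\Theta_l, \tag{3}$$
where $\kappa(\rho)=\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)/\pi$. We need the following properties of $\kappa$, proved in Appendix A.

**Lemma 3.**

*(i) The Taylor coefficients $\kappa_k$ are nonnegative, $\kappa(1)=\kappa'(1)=1$, and $\kappa_{2k}\ge c(k+1)^{-3}$.*

*(ii) For complex $|\rho|\le1$,*
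$$|\kappa'(\rho)|\le1,\quad|1-\kappa(\rho)|\le|1-\rho|,\quad|1-\kappa'(\rho)|\le C|1-\rho|^{1/2},\quad|\kappa(\rho)-\rho|\le C|1-\rho|^{3/2}.$$

*(iii) The map $H(g)=1-\kappa(1-g)$ is increasing, concave and $1$-Lipschitz on $[0,2]$, with $H(0)=0$ and $H'(g)\ge1-\sqrt{g/2}$. The difference $H(g)^{-1/2}-g^{-1/2}$ is at least $1/8$ on $(0,2]$ and at most $1/2$ on $(0,1]$.*

By (i), all the kernels in (3) are positive series. When $r=r'$, the recursion reads
$$q_0(1-\rho_0)=r^2(1-t),\qquad q_{l+1}(1-\rho_{l+1})=q_lH(1-\rho_l). \tag{4}$$

The main step is to give the test input a complex norm $z$. The estimate works because all the biases together, however large, close the gap to the singularity of $\kappa$ by at most $2(\operatorname{Im}z)^2$.

**Lemma 4.** *Let $0<\alpha\le1$, $|t|\le\cos\alpha$ and $r'\in[1,2]$. Put*
$$\tau=\frac1{10(L+1/\alpha)},\qquad\Omega=\{z\in\mathbb C:\operatorname{dist}(z,[1,2])<\tau\}.$$
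*With $r$ replaced by $z$, recursion (3) defines holomorphic functions on $\Omega$, and $|\rho_l|<1$ for all $l\le L$.*

*Proof.* On $\Omega$ we have $\operatorname{Re}q_l\ge0.9+B_l$, so $p_l$ is holomorphic with the principal square root. Define real numbers
$$\nu_0=\beta_0+t^2|z|^2,\qquad\nu_{l+1}=\beta_{l+1}+|q_l|\,\kappa(\nu_l/|q_l|).$$
We first show that the gap $e_l=|q_l|-\nu_l$ stays positive, so that this recursion is defined.

Let $\delta_l=|z|^2+B_l-|q_l|$. Since $|q_l|\ge\operatorname{Re}q_l$,
$$0\le\delta_l\le|z|^2-\operatorname{Re}z^2\le2\tau^2 .$$
Direct substitution gives
$$e_0=(1-t^2)|z|^2-\delta_0,\qquad e_{l+1}=|q_l|\,H(e_l/|q_l|)-(\delta_{l+1}-\delta_l).$$
Let $g_0=\sin^2\alpha$ and $g_{l+1}=H(g_l)$. By Lemma 3(iii),
$$g_l^{-1/2}\le1/\sin\alpha+l/2\le2(L+1/\alpha),$$
and hence $g_l/2>2\tau^2\ge\delta_l$.

We claim that $e_l\ge g_l/2-\delta_l$. This holds at $l=0$. Suppose it holds at $l$, and write $Q=|q_l|\ge1/2$. Using first that $H$ is increasing and $1$-Lipschitz, and then that it is concave,
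$$QH(e_l/Q)\ge QH\big(g_l/(2Q)\big)-\delta_l\ge H(g_l)/2-\delta_l .$$
This proves the claim at $l+1$. Therefore $\nu_l<|q_l|$ for all $l\le L$.

Next we show that $|K_l|^2\le\nu_lq_l'$. At $l=0$ this is Cauchy–Schwarz. If it holds at $l$, then $|\rho_l|^2\le\nu_l/|q_l|<1$, so the next layer is holomorphic. Since the $\kappa_k$ form a probability distribution,
$$|\kappa(\rho_l)|^2\le\kappa(|\rho_l|^2)\le\kappa(\nu_l/|q_l|).$$
Another application of Cauchy–Schwarz gives
$$|K_{l+1}|\le\beta_{l+1}+\sqrt{|q_l|\kappa(\nu_l/|q_l|)\,q_l'}\le\sqrt{\nu_{l+1}q_{l+1}'}.\qquad∎$$

Large biases can make the Gram matrix arbitrarily ill-conditioned. To obtain uniform bounds, we show that a single scale controls both the non-affine part of $G$ and its tail. That scale is
$$S=(1+B_0)^{-1/2}\ \text{ if }G=K_L,\qquad S=(1+B_{L-1})^{1/2}\ \text{ if }G=\Theta_L .$$

**Lemma 5.** *There are numbers $b_0,b_1$, depending only on the hyperparameters, such that*
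$$|G-b_0-b_1zr't|\le CL^4S.$$
*This holds in the setting of Lemma 4, and also for all real $z,r'\in[1,2]$ and $|t|\le1$.*

*Proof.* In both settings $|\rho_l|\le1$, $\operatorname{Re}p_l>0$, and $|p_l|$ is within constant factors of $1+B_l$. Since $|p_l^2-B_l^2|\le C(1+B_l)$, it follows that $|p_l-B_l|\le C$. Now
$$p_{l+1}(1-\rho_{l+1})=p_l(1-\kappa(\rho_l))+(p_{l+1}-B_{l+1})-(p_l-B_l).$$
By Lemma 3(ii), the quantity $|p_l(1-\rho_l)|$ grows by at most $C$ per layer, and it starts below $C$. Thus $|1-\rho_l|\le CL/(1+B_l)$, and
$$|K_{l+1}-K_l-\beta_{l+1}|=|p_l|\,|\kappa(\rho_l)-\rho_l|\le CL^{3/2}(1+B_0)^{-1/2}.$$
Summing gives $|K_l-B_l-zr't|\le CL^{5/2}(1+B_0)^{-1/2}$ for $l\le L$. This settles the NNGP case.

For the NTK, write
$$\Theta_L=\sum_{l\le L}K_l-\sum_{l<L}(1-\kappa'(\rho_l))\Theta_l .$$
The first sum is affine in $zr't$ up to an error $CL^{7/2}$, and $S\ge1$. Also $|\Theta_l|\le\sum_{i\le l}|K_i|\le CL(1+B_l)$. So each term of the second sum is at most $CL^{3/2}(1+B_l)^{1/2}\le CL^{3/2}S$ in modulus. ∎

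**Lemma 6.** *For $r\in[1,2]$ and $J\ge2$, the tail of $G$ satisfies $T_J(r)\ge cSJ^{-6}L^{-12}$.*

*Proof.* Set $r'=r$ and write $G=F(t)=\sum_kF_kt^k$. Each of $K_l,\rho_l,\Theta_l$ is a power series in $t$ with nonnegative coefficients. We evaluate at $t=1-s$, where $0<s\le1/(2L^2)$.

By (4), $1-\rho_l\le r^2s/q_l\le s$. Lemma 3(iii) gives $\kappa'(\rho_l)\ge1-1/(2L)$, so any product of at most $L$ such factors is at least $1/2$. In particular, $\partial_t\rho_l\ge1/(2q_l)$. From $\kappa''(\rho)=\pi^{-1}(1-\rho^2)^{-1/2}$ we also get
$$\kappa''(\rho_l)\ge c(q_l/s)^{1/2},\qquad\kappa'''(\rho_l)\ge c(q_l/s)^{3/2}.$$
Differentiate (3) twice. All terms are nonnegative, and we keep just one:
$$\partial_t^2K_L\ge\tfrac12q_0\,\kappa''(\rho_0)(\partial_t\rho_0)^2,\qquad\partial_t^2\Theta_L\ge\Theta_{L-1}\,\kappa'''(\rho_{L-1})(\partial_t\rho_{L-1})^2 .$$
Since $\Theta_{L-1}\ge K_{L-1}\ge q_{L-1}/2$, both cases give $F''(1-s)\ge cSs^{-1/2}$.

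On the other hand, Lemma 5 yields
$$\sum_{k\ge2}F_k\le2\big(F(1)-2F(1/2)+F(0)\big)\le CL^4S .$$
Split $F''$ at degree $J$, and use $k(k-1)(1-s)^{k-2}\le Cs^{-2}$ on the upper part:
$$cSs^{-1/2}\le CJ^2L^4S+Cs^{-2}T_J(r).$$
Choose $s$ to be a sufficiently small constant times $J^{-4}L^{-8}$. The first term on the right is then at most half the left side, so $T_J(r)\ge cSs^{3/2}$. ∎

*Proof of Theorem 3.* Take $J=\lceil2\alpha^{-2}\log(2n)\rceil$, so that $\cos^J\alpha\le e^{-J\alpha^2/2}\le1/(2n)$. Lemmas 2 and 6 give
$$\sum_i|a_i|\le n/\lambda_{\min}(\mathbf G)\le CnJ^6L^{12}/S .$$
By Lemmas 4 and 5, $\hat f(\cdot,\omega)$ is an affine function plus a function that is holomorphic on $\Omega$ and bounded there by $CnJ^6L^{16}$. The scale $S$ has cancelled, and (2) gives the stated degree. ∎

The only property of $\mathbf a$ used here is $\|\mathbf a\|_2\le\|\mathbf y\|_2/\lambda_{\min}(\mathbf G)$. The theorem therefore also covers kernel gradient flow started at zero and stopped at any time.

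*Proof of Theorem 1(a).* Take $\alpha=(10n)^{-2/(d-1)}$, which meets the first condition of Lemma 1. Put $u=\log(10nm)$. Then $1/\alpha\le e^{4u/d}$ and $\log(100nL/\alpha)\le4u$.

Theorem 3 holds simultaneously for all variances and all depths up to $L$. If $\mathbb E\mathcal R(\hat f)\le0.9$, its degree bound at $\varepsilon=0.01$ must exceed $m/200$. Hence, for an absolute constant $C_1\ge1$,
$$m\le C_1u\,(L+e^{4u/d}).$$
So either $u\ge m/(2C_1L)$, or
$$\frac m{2C_1d}\le\frac ud\,e^{4u/d}\le e^{5u/d}-1 .$$
In the second case, concavity of the logarithm gives $5u\ge d\log(1+m/d)/(2C_1)$. In both cases $u\ge c\Lambda$. ∎

## 3 Deep ReLU networks attain the bound

### 3.1 Description of the Prior

With the variances of Theorem 1(b), we have $s_l=2^{-l}$ and $\beta_l=2^{l-L}$. We will use only that
$$\beta_{L-1}\ge1/2,\qquad B_L\le2. \tag{5}$$
On the $m$ spheres, this gives $1\le q_l\le4$ and $G(x,x)\le4(L+1)$. The rescaled noise variance is $\sigma^2=4(L+1)$.

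It is enough to find a function of small norm, in the reproducing kernel Hilbert space $\mathcal H_G$, that fits the labels. This follows from a standard leave-one-out argument (see Zhang, 2003), which we include in Appendix C.

**Lemma 7.** *Suppose the examples are i.i.d., their targets are $f^*(x)$ for some $f^*\in\mathcal H_G$, and $G(x,x)\le\sigma^2$. Then predictor (1) with noise variance $\sigma^2$ has expected squared test error at most $\sigma^2\|f^*\|_{\mathcal H_G}^2/(n+1)$.*

Define an $m\times m$ matrix by averaging over two independent uniform directions:
$$\bar G_{ij}=\mathbb E\,G\big((\bar r_i,\omega),(\bar r_j,\omega')\big).$$
The functions $\mathbb E_{\omega'}G(\cdot,(\bar r_j,\omega'))$ lie in $\mathcal H_G$ and have Gram matrix $\bar G$. By rotation invariance, the $j$th function equals $\bar G_{ij}$ everywhere on sphere $i$. If $\bar G$ is invertible, a linear combination $f^*$ of them fits all the labels, and
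$$\|f^*\|_{\mathcal H_G}^2\le m/\lambda_{\min}(\bar G). \tag{6}$$

### 3.2 A Gaussian Kernel in the Input Norm

*Proof of Theorem 1(b).* Drop the subscript $L-1$ from $\beta,q,p,\rho$. Fix $\lambda\in[1,m^2]$, to be chosen below.

A Poisson variable $Z$ with mean $\lambda$ satisfies $\mathbb E(Z+1)^3\le15\lambda^3$. Hence $e^{-\lambda}\lambda^k/k!\le15\lambda^3(k+1)^{-3}$. Comparing Taylor coefficients by Lemma 3(i), we obtain
$$G\succeq K_L\succeq c\lambda^{-3}\,p\,e^{\lambda(\rho^2-1)}. \tag{7}$$

Put $u=\beta/q$ and $u'=\beta/q'$. Since $K_{L-1}-\beta$ is a positive series, so is $W=\rho^2-uu'$. We can therefore factor
$$p\,e^{\lambda(\rho^2-1)}=e^{-\lambda(u-u')^2/2}\,M,\qquad M=p\,e^{\lambda(u^2/2+u'^2/2-1)}e^{\lambda W}, \tag{8}$$
where $M$ is a positive series. The first factor does not depend on the directions.

Let $u_j$ be the value of $u$ on sphere $j$, and let $\Gamma_{ij}=e^{-\lambda(u_i-u_j)^2/2}$. Averaging over directions preserves the PSD order, so $\bar G\succeq c\lambda^{-3}\,\Gamma\circ\bar M$, where $\circ$ is the entrywise product. Applying the Schur product theorem to $\Gamma-\lambda_{\min}(\Gamma)I$ gives
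$$\lambda_{\min}(\bar G)\ge c\lambda^{-3}\,\lambda_{\min}(\Gamma)\,\min_j\bar M_{jj}. \tag{9}$$

**Resolution in the norm.** We have $|du/dr|=2r\beta/q^2\ge1/16$, so the $u_j$ are at least $\delta=1/(160m)$ apart. For such frequencies, the inequality of Ingham (1936) states that
$$\int_{-2\pi/\delta}^{2\pi/\delta}\Big|\sum_jv_je^{iu_j\xi}\Big|^2d\xi\ge\frac c\delta\sum_j|v_j|^2 .$$
As is usual for radial basis functions (Narcowich & Ward, 1991), write the quadratic form as a Fourier integral:
$$\mathbf v^\top\Gamma\mathbf v=\frac1{\sqrt{2\pi\lambda}}\int\Big|\sum_jv_je^{iu_j\xi}\Big|^2e^{-\xi^2/(2\lambda)}d\xi .$$
Restricting to $|\xi|\le2\pi/\delta$ and using $\lambda\le m^2$, we find $\lambda_{\min}(\Gamma)\ge ce^{-Cm^2/\lambda}$.

**Interference from the direction.** Take two points on the same sphere, at angle $\psi$. By (4) and Lemma 3(iii), $1-\rho\le\min\{1-\cos\psi,\,64/L^2\}$. Since $u=u'$ and $p\ge1$, equation (8) gives
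$$\bar M_{jj}\ge\mathbb E\exp\big(-\lambda\min\{\psi^2,128/L^2\}\big).$$

**Choice of $\lambda$.** With $\lambda=mL$, inequality (9) becomes
$$\lambda_{\min}(\bar G)\ge cm^{-6}e^{-Cm/L}.$$
If $m<d$, then $\Lambda\ge(m/L)\log2$, and this bound is enough.

If $m\ge d$, we may also take $\lambda=m^2/d$. The event $\psi\le d/m$ has probability at least $(d/(\pi m))^{d-1}$ (Appendix B), and on it $\lambda\psi^2\le d$. This gives
$$\lambda_{\min}(\bar G)\ge cm^{-6}e^{-Cd\log(1+m/d)}.$$

In all cases $\lambda_{\min}(\bar G)\ge cm^{-6}e^{-C\Lambda}$. The result follows from (6) and Lemma 7, since $\sigma^2\le8m$. ∎

The proof did not use that the labels alternate. It applies to any assignment of values in $[-1,1]$ to the spheres.

### 3.3 Relationship to Signal Propagation

Signal propagation studies how the recursion approaches its fixed point (Schoenholz et al., 2017). Lee et al. relate poor NNGP performance to the loss of information along the way. Our prior exploits the different rates at which norm and direction are lost. Angles shrink from the first layer onward, while the unscaled variance is
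$$K^l(x,x)=2^{-l}(r^2-\sigma_b^2)+2\sigma_b^2 .$$
Choosing $\sigma_b^2=2^{-L}$ makes the two terms comparable only near the output, by which point angles have shrunk to order $1/L$. The small variances are not essential. Condition (5) also holds with $\sigma_w^2=2$ throughout, $\sigma_{b,L-1}^2=2$, and no other biases.

The same prior still learns directional information. Suppose the target on sphere $j$ is $\mathbf w_j\cdot\omega$, with $\|\mathbf w_j\|^2\le d$. Let $A_1$ be the $m\times m$ matrix of coefficients of $t$ in $G$. Since $G\succeq A_1t$, the target has squared norm at most $md/\lambda_{\min}(A_1)$ in $\mathcal H_G$.

The differences in (7) are positive series. So (9) also holds for $A_1$, with $\bar M_{jj}$ replaced by the value on sphere $j$ of
$$\partial_tM\big|_{t=0}=2\lambda q\,\rho\,(\partial_t\rho)\,e^{\lambda(\rho^2-1)}\big|_{t=0}.$$
At $t=0$ we have $\rho\ge\beta/q\ge1/8$. Lemma 3(iii) and (4) give $\kappa'(\rho_l)\ge\max\{1/2,\,1-6/(l+1)\}$, and hence $\partial_t\rho\ge cL^{-6}$. Taking $\lambda=mL$, Lemma 7 bounds the expected error by $Cdm^{14}e^{Cm/L}/n$. A network of depth $m$ thus learns a separate linear rule on each sphere from polynomially many samples.

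## 4 Conclusion and Future Directions

On inputs of unequal norm, the infinitely wide ReLU networks of Lee et al. have an exponential depth hierarchy, although their features never adapt to the data. With $d$ concentric spheres in $d$ dimensions and depth $L\le d$, the sample complexity is $e^{\Theta(d/L)}$ up to polynomial factors. Tuning the variances cannot improve the order of this exponent, and no nonlinearity makes a single-layer NNGP efficient.

Our lower bounds concern squared error. They do not exclude a predictor whose signs are correct while its values are far from the labels, and a matching bound for classification error would be of interest. We have also not determined the cost of this task for deep Tanh networks, or for designed nonlinearities with two or more hidden layers.

## Appendix A: Estimates for the Arccosine Kernel

*Proof of Lemma 3.* We have $\kappa(0)=1/\pi$, $\kappa'(\rho)=1-\arccos(\rho)/\pi$, and
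$$\kappa''(\rho)=\frac1\pi\sum_{k\ge0}\binom{2k}k4^{-k}\rho^{2k},\qquad\frac1{2k+1}\le\binom{2k}k4^{-k}\le\frac1{\sqrt{2k+1}}.$$
Integrating twice proves (i).

The coefficients of $\kappa'$ are nonnegative, sum to $1$, and are $O((k+1)^{-3/2})$. Thus, on the closed unit disk, $|\kappa'|\le1$ and
$$|1-\kappa'(\rho)|\le C\sum_{k\ge1}k^{-3/2}\min\{2,k|1-\rho|\}\le C|1-\rho|^{1/2}.$$
Integrating these two bounds along the segment from $1$ to $\rho$ gives the rest of (ii).

For (iii), note that $H'(g)=1-\theta/\pi$, where $\theta\in[0,\pi]$ satisfies $g=2\sin^2(\theta/2)$. So $H'$ is decreasing with values in $[0,1]$. Also $\sqrt{2g}\le\theta\le\pi\sqrt{g/2}$, which gives the stated bound on $H'$. Integration yields
$$g(1-\sqrt g/2)\le H(g)\le g(1-\sqrt g/4).$$
The last two claims follow from $(1-s)^{-1/2}\ge1+s/2$ on $[0,1)$ and $(1-s)^{-1/2}\le1+s$ on $[0,1/2]$. ∎

## Appendix B: Random Directions and Alternating Labels

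The angle $\psi$ between independent uniform directions has density proportional to $\sin^{d-2}\psi$ on $[0,\pi]$. For $\alpha\le\pi/2$, the substitution $\sin\psi=s\sin\alpha$ gives
$$\int_0^\alpha\sin^{d-2}\psi\,d\psi=\sin^{d-1}\alpha\int_0^1\frac{s^{d-2}\,ds}{\sqrt{1-s^2\sin^2\alpha}}.$$
The last integral increases with $\alpha$. Hence $\Pr(|\cos\psi|>\cos\alpha)\le\sin^{d-1}\alpha$.

In the other direction, $\sin(s\psi)\ge s\sin\psi$ for $s\in[0,1]$ and $\psi\in[0,\pi]$. Rescaling the integral gives $\Pr(\psi\le s\pi)\ge s^{d-1}$, which was used in Section 3.2.

*Proof of Lemma 1.* Let $P$ have degree at most $D$, and put $v_j=P(\bar r_j)$. This sequence splits into at most $D$ consecutive monotone blocks. On each block, the alternating sum has modulus at most twice the largest $|v_j|$ in the block. By Cauchy–Schwarz, $|\sum_j(-1)^jv_j|\le2\sqrt D\,\|\mathbf v\|$. Therefore
$$\sum_j\big(v_j-(-1)^j\big)^2\ge\|\mathbf v\|^2-4\sqrt D\,\|\mathbf v\|+m\ge m-4D\ge0.98m .$$
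When the directions are separated, the mean squared error of $\hat f$ along the test ray is thus at least $(\sqrt{0.98}-0.01)^2>0.96$. There are at most $n^2$ pairs among the $n+1$ directions, so they are separated with probability at least $0.99$. Hence $\mathbb E\mathcal R(\hat f)\ge0.99\cdot0.96>0.9$. ∎

## Appendix C: The Leave-one-out Bound

*Proof of Lemma 7.* Draw $n+1$ examples, with Gram matrix $\mathbf G$ and targets $\mathbf y$, and set $A=\mathbf G+\sigma^2I$. The residual at example $i$ of the predictor trained on the other $n$ examples is
$$e_i=(A^{-1}\mathbf y)_i/(A^{-1})_{ii}$$
(Rasmussen & Williams, 2006, Section 5.4.2). Since $(A^{-1})_{ii}\ge1/A_{ii}\ge1/(2\sigma^2)$, we have $\sum_ie_i^2\le4\sigma^4\|A^{-1}\mathbf y\|^2$.

Let $V:\mathcal H_G\to\mathbb R^{n+1}$ be the evaluation map, so that $\mathbf y=Vf^*$ and $VV^*=\mathbf G$. Then
$$\|A^{-1}V\|^2\le\sup_{s\ge0}\frac s{(s+\sigma^2)^2}=\frac1{4\sigma^2}.$$
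It follows that $\sum_ie_i^2\le\sigma^2\|f^*\|_{\mathcal H_G}^2$. By exchangeability, each $\mathbb Ee_i^2$ equals the expected test error with $n$ training examples. ∎
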